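# A Short Proof of the Optimal Policy for the Canadian Traveler Problem on Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP) an agent must reach a target in a graph whose edges are blocked at random. Suppose that the graph consists of disjoint source-target paths, edges are blocked independently, one path is never blocked, and there is no remote sensing. Bnaya, Felner and Shimony showed that it is then optimal, among all policies, to try the paths in the order of an explicit index. We give a short, self-contained proof of this theorem. It compares the agent's trip with the trip it would have made had one path been clear, and then takes an expectation. It uses no induction, exchange argument or general index theorem. The same method recovers their results for two special cases with remote sensing.

## 1 Introduction

An agent that must choose among several unreliable routes has many options. It can follow one route as far as possible, or it can explore a little of each and return later to the most promising one. For disjoint routes with independent blockages, [Bnaya *et al.*, 2009, Theorem 1] shows that such interleaving never helps. Each path has an index, computed from that path alone, and an optimal policy tries the paths in index order.

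The original proof has two stages, both given in outline. An exchange argument finds the best policy among those that do not interleave. The problem is then rewritten with macro actions, and interleaving is removed by modifying an optimal policy tree. The second stage carries the difficulty, since it must account for how partial exploration changes the indices and all later decisions.

In this paper we bound the cost of an arbitrary policy directly. The proof rests on one observation: *if the agent would have reached the target along a path had that path been clear, then it must walk to the first blockage on that path and back.* It follows that every policy pays, in expectation, at least the index of the path on which it finishes. The index policy pays exactly this amount, and it always finishes on the traversable path of least index.

Section 2 defines the problem and reviews earlier work. Section 3.1 contains the whole proof, and Section 3.2 applies it to sensing.

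## 2 The Canadian Traveler Problem

An instance of CTP [Papadimitriou and Yannakakis, 1991] is a finite undirected graph with a source $s$ and a target $t$. Edge $e$ has weight $w(e)\ge 0$ and is blocked with known probability $p(e)$, independently of the other edges. The status of the edges is drawn once, before the trip. As in [Fried *et al.*, 2013], we call the outcome the *weather*, and we consider only weathers of positive probability.

The agent starts at $s$ and sees the status of the edges incident to each vertex it visits. It pays $w(e)$ whenever it crosses an unblocked edge $e$, and the trip ends on its first arrival at $t$. A *policy* chooses each move from the history of moves and observations, possibly at random, and must reach $t$ with probability 1. It is *optimal* if it minimizes the expectation of the total cost $C$.

We consider graphs made of $n$ paths from $s$ to $t$ that share no other vertex. A path is *traversable* if none of its edges is blocked, and *blocked* otherwise. At least one path is assumed to be traversable with probability 1. In [Bnaya *et al.*, 2009] this is a very expensive default edge from $s$ to $t$, but we need no assumption on its weight. To *try* a path is to follow it to $t$ or to its first blocked edge, returning to $s$ in the latter case.

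For example, let path 1 have edge weights $1,2,1$, let path 2 have edge weights $3,3$, and let path 3 be a default edge of weight 20. The edges at $s$ are never blocked, and each other edge is blocked with probability $1/2$. The agent might take one step along path 1 to see its second edge, return, try path 2, and resume path 1 later. A proof of optimality must rule out any gain from plans of this kind.

### 2.1 Related work

CTP is PSPACE-complete in general, and with remote sensing it is NP-hard even on disjoint paths [Fried *et al.*, 2013]. The disjoint-path theorem was extended to repeated trips in [Bnaya *et al.*, 2011]. Disjoint paths were also studied with two-valued edge costs [Nikolova and Karger, 2008] and with dependent edges [Zarchy, 2017]. A related rule is optimal for evaluating AND-OR trees of height two [Boros and Ünlüyurt, 2000]. The proof of that rule in [Shigemizu *et al.*, 2018] is by induction on the number of leaves.

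The closest method is the amortized analysis of index policies. There, exploration costs are charged to the alternative finally selected, and the charge is bounded by that of the best alternative. This idea appears in the proof of the Gittins index theorem in [Weber, 1992], and in the proof of the search rule of [Weitzman, 1979] given by [Kleinberg *et al.*, 2016]. **The last inequality in our proof of Theorem 1 is this known idea.**

For alternatives explored in several stages, general index theorems appear in [Dumitriu *et al.*, 2003; Chawla *et al.*, 2024; Vu *et al.*, 2026]. They offer another route to the CTP theorem. One would encode each path and its retreat costs as a Markov chain, compute an index at every intermediate vertex, check that the index does not increase as the agent advances, and then invoke the general theorem. Our contribution is to replace all of this by Lemma 1, a deterministic inequality for a single weather.

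Comparing two runs that the agent cannot distinguish is also a standard device. It underlies adversarial lower bounds for CTP [Westphal, 2008], and is used for a stochastic search bound in [Dorn, 2026]. We have not seen it used to prove the present theorem.

## 3 Theoretical Results

### 3.1 Disjoint paths without sensing

Let $W_i$ be the total weight of path $i$, and let $Q_i$ be the probability that it is traversable. Its *backtracking cost* $BC_i$ is 0 if the path is traversable. Otherwise it is twice the weight of the part that precedes the first blocked edge. The *index* of path $i$ is[^1]

$$D_i = W_i+\frac{E[BC_i]}{Q_i}. \tag{1}$$

If $Q_i=0$ we set $D_i=\infty$. The agent never reaches $t$ along such a path, and from here on $i$ ranges over the paths with $Q_i>0$.

[^1]: This is the index of [Bnaya *et al.*, 2009]. If path $i$ has edges $e_{i1},\dots,e_{ik_i}$, then $E[BC_i]=2\sum_{j=2}^{k_i}\big(\sum_{m<j}w(e_{im})\big)\,p(e_{ij})\prod_{m<j}(1-p(e_{im}))$. Equation (1) of that paper ends the sum at $k_i-1$, whereas its definition of $BC_i$, which we follow, requires $k_i$. Our proof does not use this formula.

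Fix a deterministic policy, and let $J$ be the path along which it reaches $t$. For a weather $\omega$, let $\omega^i$ be the same weather with all edges of path $i$ unblocked. Define

$$A_i=\{\omega : J(\omega^i)=i\},$$

the event that the agent *would* finish on path $i$ if that path were clear. By construction, $A_i$ depends only on the edges outside path $i$. Also, $J=i$ exactly when $A_i$ occurs and path $i$ is traversable. Hence

$$Prob(J=i)=Q_i\,Prob(A_i). \tag{2}$$

**Lemma 1** *In every weather,*

$$C\;\ge\; W_J+\sum_i \mathbf 1_{A_i}\,BC_i. \tag{3}$$

**Proof:** The agent pays at least $W_J$ on path $J$, and only blocked paths contribute to the sum. Since the paths are disjoint, it suffices to show that the agent pays at least $BC_i$ on path $i$ whenever $\omega\in A_i$ and path $i$ is blocked in $\omega$.

Let $v$ be the vertex just before the first blocked edge of path $i$. The weathers $\omega$ and $\omega^i$ differ only on edges of path $i$ beyond $v$, and the agent cannot see these before it reaches $v$ or ends its trip. It therefore moves identically in both weathers until it reaches $v$. In $\omega^i$ it does reach $v$, because it finishes on path $i$. So it reaches $v$ in $\omega$ as well. There the way ahead is blocked, and it must return to $s$ in order to reach $t$. The walk to $v$ and back costs at least $BC_i$. □

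**Theorem 1** *Consider CTP without remote sensing on disjoint paths, with independent blockages and at least one path that is never blocked. Trying the paths in non-decreasing order of $D_i$, with ties broken arbitrarily, is optimal among all policies. Its expected cost is*

$$E\big[\min\{D_i : \text{path } i \text{ is traversable}\}\big].$$

**Proof:** A randomized policy is a mixture of deterministic ones, so it suffices to bound the latter. Take expectations in (3). Since $A_i$ is independent of $BC_i$, equations (2) and (1) give

$$
\begin{aligned}
E[C]\;&\ge\;\sum_i\Big(Prob(J=i)\,W_i+Prob(A_i)\,E[BC_i]\Big)\\
&=\;\sum_i Prob(J=i)\,D_i\;=\;E[D_J]\\
&\ge\;E\big[\min\{D_i : \text{path } i \text{ is traversable}\}\big],
\end{aligned}
$$

where the last step holds because path $J$ is traversable.

Now number the paths so that $D_1\le D_2\le\cdots$, and consider the policy that tries them in this order. Here $J$ is the first traversable path, so the last inequality is an equality. Moreover, $A_i$ is the event $i\le J$, and the cost is $W_J+\sum_{i\le J}BC_i$. Thus (3) is an equality too, and this policy attains the lower bound. □

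Both lemmas of the original proof follow at once: the index order is the best order, and some optimal policy does not interleave.

In the example of Section 2 the indices are $D_1=14$, $D_2=12$ and $D_3=20$. The agent should try path 2 first, although path 1 is shorter. Its expected cost is $\frac12\cdot12+\frac18\cdot14+\frac38\cdot20=15.25$.

### 3.2 Two special cases with sensing

The remaining optimality results of [Bnaya *et al.*, 2009] concern *remote sensing*, in which the agent pays to learn the status of a distant edge. They are not needed for Theorem 1, but they follow by the same method. The first is the classical ratio rule (Lemma 3 in that paper).

**Corollary 1** *Suppose that test $i$ costs $c_i\ge0$ and succeeds with probability $q_i>0$, independently of the others. Tests are performed until one succeeds or none is left. The expected cost is minimized by testing in non-decreasing order of $c_i/q_i$.*

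**Proof:** Represent test $i$ by a path of two edges, each of weight $c_i/2$. The first is never blocked, and the second is blocked with probability $1-q_i$. Trying this path costs $c_i$ whatever the outcome, and its index is $c_i/q_i$. Add a default edge of weight $M>\max_i c_i/q_i$. Trying the paths in a given order, with the default edge last, has the expected cost of that order of tests plus the constant $M\prod_i(1-q_i)$. Now apply Theorem 1. □

A test that cannot succeed can be postponed to the end at no loss. Taking "success" to mean finding a blocked edge gives Theorem 3 of that paper, on the order in which to sense the edges of a single path.

The second case (Theorem 2 in that paper) mixes sensing with travel. Each path $i=1,\dots,n$ consists of a never-blocked edge of weight 1, followed by an edge $e_i$ of weight 0. The edges $e_i$ are blocked independently with probabilities $p_i=1-Q_i<1$, and sensing $e_i$ costs $c_i\ge0$. Path 0 is a default edge of weight $W$. Put $D'_i=1+c_i/Q_i$ for $i\ge1$, and $D'_0=W$.

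**Theorem 2** *In this graph, suppose that $c_i\le 2p_i$ and $D'_i\le W$ for all $i\ge1$. The following policy minimizes the expected sum of travel and sensing costs: sense the edges $e_i$ in non-decreasing order of $c_i/Q_i$, take the first path found traversable, and take the default edge if there is none.*

**Proof:** Fix a deterministic policy and define $J$ and $A_i$ as before, so that (2) holds. Charge to path $i\ge1$ all moves along it and all sensing of $e_i$. Condition on a status of the other edges for which $A_i$ occurs. The runs with $e_i$ unblocked and with $e_i$ blocked take the same actions up to and including the first action that reveals $e_i$. Such an action exists, because the unblocked run finishes on path $i$. There are two cases.

- The action senses $e_i$. The charge is at least $c_i+1$ if $e_i$ is unblocked and at least $c_i$ otherwise, so its expectation is at least $Q_i+c_i$.
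- The action is a move along path $i$. The charge is at least 1 if $e_i$ is unblocked and at least 2 otherwise, so its expectation is at least $Q_i+2p_i\ge Q_i+c_i$.

The unconditional expected charge is therefore at least $Prob(A_i)(Q_i+c_i)=Prob(J=i)\,D'_i$. Adding the cost of the default edge gives

$$E[C]\ge E[D'_J]\ge E\big[\min\{D'_i:\text{path } i \text{ is traversable}\}\big].$$

The stated policy senses $e_i$ exactly when $A_i$ occurs, moves only along path $J$, and finishes on a traversable path of least $D'_i$. It thus attains equality in both steps. □

## 4 Discussion

The proof explains the form of the index. The expected backtracking cost of path $i$ is owed whenever the agent would have finished on that path had it been clear. The agent actually finishes there in a fraction $Q_i$ of those cases, so each such arrival bears the cost $W_i+E[BC_i]/Q_i$. Interleaving can change the events $A_i$, but it cannot lower this rate.

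Independence was used only between different paths. Theorem 1 and its proof therefore remain valid when edges on the same path are arbitrarily dependent (a setting considered in [Zarchy, 2017]), provided that the paths are mutually independent and $Q_i$ and $E[BC_i]$ are taken under the joint distribution.

The argument does not extend to unrestricted remote sensing. An agent that can see a blockage from afar need not walk to it, and Lemma 1 then fails. This is consistent with the NP-hardness of that problem [Fried *et al.*, 2013].

## References

[Bnaya *et al.*, 2009] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian traveler problem with remote sensing. In *IJCAI*, 2009.

[Bnaya *et al.*, 2011] Z. Bnaya, A. Felner, D. Fried, O. Maksin, and S. E. Shimony. Repeated-task Canadian traveler problem. In *SoCS*, 2011. Journal version in *AI Communications*, 2015.

[Boros and Ünlüyurt, 2000] E. Boros and T. Ünlüyurt. Sequential testing of series-parallel systems of small depth. In *Computing Tools for Modeling, Optimization and Simulation*. Kluwer, 2000.

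[Chawla *et al.*, 2024] S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

[Dorn, 2026] Y. Dorn. The query complexity of unknown sparse gradient residuals. arXiv:2611.16638, 2026.

[Dumitriu *et al.*, 2003] I. Dumitriu, P. Tetali, and P. Winkler. On playing golf with two balls. *SIAM Journal on Discrete Mathematics*, 16(4):604–615, 2003.

[Fried *et al.*, 2013] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487:1–16, 2013.

[Kleinberg *et al.*, 2016] R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. In *EC*, pages 23–24, 2016. Full version: arXiv:1603.07682.

[Nikolova and Karger, 2008] E. Nikolova and D. R. Karger. Route planning under uncertainty: The Canadian traveller problem. In *AAAI*, pages 969–974, 2008.

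[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84:127–150, 1991.

[Shigemizu *et al.*, 2018] M. Shigemizu, T. Suzuki, and K. Usami. Independent distributions on a multi-branching AND-OR tree of height 2. arXiv:1804.06601, 2018.

[Vu *et al.*, 2026] L. Vu, J. B. Choi, B. Ravindran, and Z. Fu. The staged Pandora's box: Reservation indices for cost-aware staged search. arXiv:2611.02722, 2026.

[Weber, 1992] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.

[Weitzman, 1979] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.

[Westphal, 2008] S. Westphal. A note on the $k$-Canadian traveller problem. *Information Processing Letters*, 106(3):87–89, 2008.

[Zarchy, 2017] D. Zarchy. *Theoretical and Experimental Analysis of the Canadian Traveler Problem*. M.Sc. thesis, Ben-Gurion University. arXiv:1702.07001, 2017.
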